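\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Property}{Property}
\theoremstyle{definition}
\newtheorem{Comment}{Comment}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Len}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\med}{med}

\title{A Parameterized Dichotomy for the\\ Geometric Median Problem with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric Median with outliers asks for $m$ out of $n$ given points in $\R^d$ and a center whose total Euclidean distance to them is smallest. The problem has a PTAS. Shenmaier proved that it is strongly NP-hard, has no FPTAS unless P${}={}$NP, and is W[1]-hard in $m$. We show that it has no efficient PTAS unless FPT${}={}$W[1], even if $m$ is an additional parameter. More generally, we classify all combinations of the four parameters $m$, $n-m$, $d$, and $1/\eps$. Assuming FPT${}\ne{}$W[1], a $(1+\eps)$-approximation can be found in time polynomial in the input length and $1/\eps$, times a function of the chosen parameters, if and only if at least two parameters are chosen and they are not just $m$ and $1/\eps$. Under the Almost Exponential Time Hypothesis, the exponent of a PTAS cannot be $O(\eps^{-\kappa})$ with $\kappa<1/2$, even if an extra factor $2^{\mathrm{poly}(1/\eps)}$ is allowed. For $\ell_\infty$ distances, the trivial approximation factor $2$ is optimal in polynomial time unless P${}={}$NP.
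\end{abstract}

\section{Introduction}
We determine, assuming FPT${}\ne{}$W[1], which combinations of the natural parameters make the following problem tractable. Throughout, $\|\cdot\|$ is the Euclidean norm.\medskip

\noindent\textbf{Geometric Median with outliers.}
The input is a set $X\subset\mathbb Q^d$ of $n$ points and an integer $m\le n$. Among all $c\in\R^d$ and all $S\subseteq X$ with $|S|=m$, minimize
$$\cost(S,c)=\sum_{x\in S}\|x-c\|.$$

The $z=n-m$ points outside $S$ are the \emph{outliers}. We write $\OPT$ for the optimum, $\Len$ for the bit length of the input, and $\med(S)=\min_c\cost(S,c)$. The accuracy $\eps$ is always the reciprocal of a positive integer.

Four quantities may be small in an application. A facility of low capacity has small $m$, a sample with a few gross errors has small $z$, geographic data have small $d$, and modest accuracy means small $1/\eps$. Fixing any one of them gives a polynomial-time $(1+\eps)$-approximation. One can try $n^m$ sets $S$, or $n^z$ sets of outliers, or the $n^{O(d)}$ cells of the Voronoi diagram of order $m$, or run Shenmaier's scheme, which takes time $O(n^{\lceil\log(2/\eps)/\eps\rceil+1}d)$; see \cite{Shen}. In each case the parameter occurs in the exponent of $n$. We ask when this can be avoided.

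Call a set $\Pi\subseteq\{m,z,d,1/\eps\}$ \emph{tractable} if a $(1+\eps)$-approximate solution can be found in time $f(\Pi)\,(\Len/\eps)^{O(1)}$, where $f$ is a computable function of the parameters in $\Pi$. For $\Pi=\emptyset$ this means an FPTAS, and for $\Pi=\{1/\eps\}$ it means an efficient PTAS (EPTAS).

The closest earlier work is Shenmaier's theorem \cite{Shen}: the problem is strongly NP-hard, has no FPTAS unless P${}={}$NP, and is W[1]-hard in $m$. The relative gap in his reduction tends to zero as $n$ grows, and $z$ and $d$ grow with $n$. So the theorem does not exclude an EPTAS, nor the tractability of $\{z\}$ or $\{d\}$.\medskip

\noindent\textbf{Related problems.}
Boucher, Lo, and Lokshtanov \cite{BLL} rule out an EPTAS, unless FPT${}={}$W[1], for the analogous problem on strings with the Hamming distance. Agrawal et al.\ \cite{AISX} reduce clustering with outliers to clustering without them; the tractability of $\{z,1/\eps\}$ follows from their work. Karthik and Minzer \cite{KM} prove conditional lower bounds on the dependence on $k/\eps$ for Euclidean $k$-median without outliers, a problem which does have an EPTAS for fixed $k$. Maximizing the Euclidean norm over a zonotope was recently shown to be W[1]-hard in the dimension in several independent papers, including \cite{Das,DJ}. Our result for the parameter $d$ transfers this hardness to medians.\medskip

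\noindent\textbf{Our contributions.}
The main result is the following dichotomy (Theorem~\ref{th:dich}).
\begin{quote}
\emph{If FPT${}\ne{}$W[1], then $\Pi$ is tractable if and only if $|\Pi|\ge2$ and $\Pi\ne\{m,1/\eps\}$.}
\end{quote}
On the negative side, we prove that approximation within $1+1/(10m^4)$ is strongly NP-hard and W[1]-hard in $m$ (Theorem~\ref{th:m}). This contains all three parts of Shenmaier's theorem and, unless FPT${}={}$W[1], also excludes an EPTAS. We then prove W[1]-hardness in $z$ and in $d$ (Theorem~\ref{th:zd}). On the positive side, the substantial case is $\{z,d\}$, for which we give a deterministic algorithm with running time $(2dz)^{O(dz)}(\Len/\eps)^{O(1)}$.

We also bound the exponents of the algorithms listed above (Theorem~\ref{th:exp}). Since refutations of the Exponential Time Hypothesis have been announced (see \cite{SH}), we use the weaker \emph{Almost ETH}, as stated in \cite{KM}: for no $\beta<1$ can 3-SAT with $s$ variables and $O(s)$ clauses be solved in time $O(2^{s^\beta})$. Under this hypothesis, the exponents $O(z^\kappa)$ and $O(d^\kappa)$ are impossible for $\kappa<1$, and the exponent $O(\eps^{-\kappa})$ is impossible for $\kappa<1/2$. This holds even with an extra factor exponential in any polynomial of the parameter. We do not close the gap between $\eps^{-1/2}$ and the exponent of the known PTAS.

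Finally, we strengthen the $\ell_\infty$ result of \cite{Shen} to hardness of approximation within every constant factor below $2$ (Theorem~\ref{th:inf}).

\section{Hardness of the Euclidean problem}
Our first reductions start from Clique, which is NP-hard and W[1]-hard in the clique size \cite{DF}. An instance is a simple graph $G=(V,E)$ on $N$ vertices and an integer $k$. We may assume that $20\le k\le N$.

\begin{Comment}\label{c:round}
We describe instances as multisets in the unit ball whose real coordinates can be approximated efficiently. To obtain a legal input, replace every coordinate by a multiple of $1/M$ within $1/M$ of it, and add $j/(nM)$ to the first coordinate of the $j$-th point, $0\le j<n$. The points become distinct and $\OPT$ changes by at most $2m\sqrt d/M$. Our gaps are inverse polynomial, so a polynomially bounded $M$ makes this change at most $1/20$ of the gap. Scaling by $nM$ then gives polynomially bounded integer coordinates.
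\end{Comment}

We use one geometric estimate, proved in Section~\ref{s:cost}. For a family $Y$ of unit vectors $a_1,\dots,a_m$, let $\bar a$ be its mean, let $w$ be the variance of the $m$ numbers $\langle a_i,\bar a\rangle$, and put
$$\lambda=\max_{\|u\|=1}\frac1m\sum_{i=1}^m\langle a_i,u\rangle^2 .$$
Thus $m\lambda$ is the largest eigenvalue of the Gram matrix of $Y$.

\begin{lemma}\label{l:cost}
If $\lambda\le1/100$, then $w\le\lambda^2$ and
$$\sqrt{1-\|\bar a\|^2}-5w\le\frac{\med(Y)}{m}\le\sqrt{1-\|\bar a\|^2}.$$
\end{lemma}

\subsection{Reduction from Clique: the parameters $m$ and $1/\eps$}
Put $m=k+\binom k2\ge210$ and $\eta=1/(4m^2)$. Let $\mathbf e_j$, $j\in V\cup E$, be the standard basis of $\R^{V\cup E}$. The set $X$ consists of the unit vectors
$$a_v=\mathbf e_v\quad(v\in V),\qquad a_{uv}=\eta(\mathbf e_u+\mathbf e_v)+\sqrt{1-2\eta^2}\,\mathbf e_{uv}\quad(uv\in E).$$
For an $m$-element set $S\subseteq V\cup E$, let $X_S=\{a_j\mid j\in S\}$, and let $\iota_S$ be the number of incident vertex--edge pairs in $S$. (If $|V\cup E|<m$, there is no $k$-clique.)\medskip

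\noindent\textbf{Idea of the reduction.}
In \cite{Shen}, the points are the vertices, and adjacency changes a distance by a relative amount that vanishes as $N$ grows. Here the edges are points too. An incident pair has inner product $\eta$, which does not depend on $N$. Two edges with a common end also attract each other, but only with strength $\eta^2$. So the best subsets are those with the most incidences.

\begin{Property}\label{p:inc}
If $G$ has a $k$-clique, then $\iota_S=k(k-1)$ for some $S$. Otherwise, $\iota_S\le k(k-1)-1$ for all $S$.
\end{Property}

\begin{proof}
For the first claim, take the vertices and edges of the clique. For the second, let $S$ contain $j$ vertices. If $j>k$, then $S$ has fewer than $\binom k2$ edges, so $\iota_S<k(k-1)$. If $j\le k$, let $l\le\binom j2$ be the number of edges of $S$ with both ends in $S$. Then
$$\iota_S\le m-j+l\le m+\frac{j(j-3)}2\le m+\frac{k(k-3)}2=k(k-1).$$
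Equality requires $j=k$ and $l=\binom k2$, that is, a $k$-clique.
\end{proof}

\begin{theorem}\label{th:m}
Approximating Geometric Median with outliers within the factor $1+1/(10m^4)$ is strongly NP-hard and is W[1]-hard in $m$. Hence, unless FPT${}={}$W[1], the set $\{m,1/\eps\}$ is not tractable and the problem has no EPTAS.
\end{theorem}

\begin{proof}
The off-diagonal entries of the Gram matrix of $X_S$ are $\eta$ for incident pairs, $\eta^2$ for edges with a common end, and $0$ otherwise. So $\lambda\le(1+m\eta)/m<1/100$. All the numbers $\langle a_j,\bar a\rangle$, $j\in S$, lie in $[1/m,\,1/m+\eta]$, so $w\le\eta^2/4$. Since $2\eta/m^2=8\eta^2$, we also have
$$\|\bar a\|^2=\frac1m+(8\iota_S+\vartheta)\eta^2\quad\text{for some }\vartheta\in[0,1].$$
Put $t=1/m+8k(k-1)\eta^2$. If $G$ has a $k$-clique, then $\OPT/m\le\sqrt{1-t}$ by Property~\ref{p:inc} and Lemma~\ref{l:cost}. Otherwise, $\|\bar a\|^2\le t-7\eta^2$ for every $S$. The derivative of the square root on $(0,1]$ is at least $1/2$, so
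$$\frac{\OPT}m\ge\sqrt{1-t}+\frac{7\eta^2}2-\frac{5\eta^2}4>\sqrt{1-t}+\frac1{8m^4}.$$
After the rounding of Comment~\ref{c:round}, the ratio of the two bounds still exceeds $1+1/(9m^4)$. The reduction takes polynomial time, and $m$ depends only on $k$.
\end{proof}

\subsection{Reductions from Clique: the parameters $z$ and $d$}\label{s:zd}
Both reductions pass through an intermediate quantity. Given unit vectors $a_1,\dots,a_\nu\in\R^D$ and an integer $q\le\nu$, put
$$\sigma=\max_{|I|=q}\Big\|\sum_{i\in I}a_i\Big\|.$$
Let $r=1/(20\nu^3)$. Form $X\subset\R^{D+1}$ from the points $(a_i,0)$ and $3\nu$ copies of each of the points $(0,r)$ and $(0,-r)$. Call these copies \emph{anchors}, and put $m=6\nu+q$. This instance has $z=\nu-q$ and $d=D+1$.

\begin{Comment}
The anchors hold the center near the origin, where the distances to the other points are almost affine functions. They cost one dimension and no outliers.
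\end{Comment}

\begin{lemma}\label{l:anchor}
We have $0\le\OPT-q-r\sqrt{36\nu^2-\sigma^2}\le\nu r^2/70$.
\end{lemma}

\begin{proof}
Taking the origin as the center gives $\OPT\le q+6\nu r\le1.3\nu$. Every feasible set contains at least $5\nu$ anchors, so an optimal center has norm at most $r+1.3/5\le0.31$. Such a center is strictly closer to the anchors than to the other points. So an optimal set consists of all the anchors and the points indexed by some $I$ with $|I|=q$.

Fix such an $I$, put $s=\sum_{i\in I}a_i$, and consider a center $(c,t)$. By the triangle inequality and the Cauchy--Schwarz inequality, the anchors contribute at least
$$6\nu\sqrt{\|c\|^2+r^2}\ge\langle s,c\rangle+r\sqrt{36\nu^2-\|s\|^2}.$$
The other points contribute at least $\sum_{i\in I}(1-\langle a_i,c\rangle)=q-\langle s,c\rangle$. This proves the lower bound.

The estimate for the anchors is an equality when $t=0$ and $c=rs/\sqrt{36\nu^2-\|s\|^2}$. For this center, $\|c\|^2\le r^2/35$ and $\|a_i-c\|\le1-\langle a_i,c\rangle+\|c\|^2/2$. This proves the upper bound.
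\end{proof}

Say that the vectors $a_i$, the integer $q$, and a threshold $t$ \emph{encode} $(G,k)$ if $\sigma^2\ge t$ when $G$ has a $k$-clique and $\sigma^2\le t-1/\nu$ when it has none.

\begin{lemma}\label{l:z}
An encoding with $\nu-q=k$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
For $v\in V$, define the unit vector
$$a_v=\frac1{\sqrt N}\Big(\sqrt{N-\deg v}\;\mathbf e_v+\sum_{u:\,uv\in E}\mathbf e_{uv}\Big).$$
For $u\ne v$, the inner product $\langle a_u,a_v\rangle$ is $1/N$ if $uv\in E$ and $0$ otherwise. Take the $\nu=2N$ vectors $\pm a_v$ and put $q=\nu-k$. These vectors sum to zero, so $\sigma$ is also the largest norm of a sum of $k$ of them. Such a sum equals $\sum_v\chi_va_v$, where $\chi\in\{0,\pm1\}^V$ has at most $k$ nonzero entries. Its squared norm is
$$\sum_v\chi_v^2+\frac2N\sum_{uv\in E}\chi_u\chi_v.$$
A $k$-clique gives the value $t=k+\frac2N\binom k2$. Without a $k$-clique, the value is at most $t-2/N$.
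\end{proof}

The next lemma is a version of the hardness of norm maximization over zonotopes \cite{Das,DJ}. Its layout is the same as in Das et al.\ \cite{Das}: one plane for each clique vertex, and a second zonotope that rewards adjacent pairs. We give a proof because we need unit vectors and an explicit gap.

\begin{lemma}\label{l:d}
An encoding with $D=2k$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
The zonotope generated by a family of vectors $g$ is the Minkowski sum of the segments $[-g,g]$. Its support function is $h(u)=\sum_g|\langle g,u\rangle|$, and its radius is $\max_{\|u\|=1}h(u)$.

Identify $V$ with $\mathbb Z_N$. For $a,b\in\mathbb Z_{2N}$, let $A_{ab}=1$ if their residues modulo $N$ are adjacent in $G$, and let $A_{ab}=0$ otherwise. Put
$$p_a=\Big(\cos\frac{\pi a}N,\ \sin\frac{\pi a}N\Big),\qquad p_a^\perp=\Big(-\sin\frac{\pi a}N,\ \cos\frac{\pi a}N\Big).$$
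The regular polygon with vertices $p_a$ is generated by the vectors $(p_{a+1}-p_a)/2$, $0\le a<N$. Its $k$-th Cartesian power $Q\subset(\R^2)^k$ is a zonotope with $kN$ generators.

For all $1\le i<j\le k$ and $a,b\in\mathbb Z_{2N}$, define two linear forms in $u=(u_1,\dots,u_k)\in(\R^2)^k$:
$$\phi(u)=\langle p_a^\perp,u_i\rangle+\frac1N\langle p_b^\perp,u_j\rangle,\qquad\psi(u)=\frac{A_{ab}}{N^2}\langle p_a,u_i\rangle.$$
Let $Z$ be generated by the coefficient vectors of all the forms $\phi+\psi$ and $\phi-\psi$. There are at most $4N^4$ of them, each of norm at most $2$. So the radius of $Z$ is at most $8N^4$.

Consider a vertex $u=(p_{s_1},\dots,p_{s_k})$ of $Q$. There
$$\phi(u)=\sin\frac{\pi(s_i-a)}N+\frac1N\sin\frac{\pi(s_j-b)}N .$$
If $a\equiv s_i$ and $b\equiv s_j$ modulo $N$, which happens for four pairs $(a,b)$, then $\phi(u)=0$ and $|\psi(u)|=A_{s_is_j}/N^2$. For all other pairs, $|\phi(u)|\ge N^{-2}\ge|\psi(u)|$, because $\sin(\pi/N)\ge2/N$. Moreover, $\sum_{a,b}|\phi(u)|$ is the same for all vertices $u$. Since $|\phi+\psi|+|\phi-\psi|=2\max\{|\phi|,|\psi|\}$, the support function of $Z$ satisfies
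$$h_Z(u)=C+\frac8{N^2}\sum_{i<j}A_{s_is_j},$$
where $C$ is an explicit sum that depends only on $N$ and $k$. Let $l$ be the maximum of $\sum_{i<j}A_{s_is_j}$. Then $l=\binom k2$ if $G$ has a $k$-clique, and $l\le\binom k2-1$ otherwise.

Put $\tau=N^{-10}/8$, and let $R$ be the radius of $Q+\tau Z$. Then $R\le\sqrt k+1\le N$. For fixed $y\in Z$, the maximum of $\|u+\tau y\|^2$ over $u\in Q$ is attained at a vertex, where $\|u\|^2=k$. Therefore,
$$R^2=k+2\tau C+(2l+\vartheta)N^{-12}\quad\text{for some }\vartheta\in[0,1].$$
So the values of $R^2$ in the two cases are separated by a known interval of length $N^{-12}$.

It remains to pass to unit vectors. For each of the at most $5N^4$ generators $g$ of $Q+\tau Z$, choose an integer $n_g\ge0$ within $1$ of $N^{20}\|g\|$. Take $n_g$ copies of each of the vectors $\pm g/\|g\|$, and put $q=\sum_gn_g$. For a unit vector $u$, the $q$ largest inner products with $u$ sum to $\sum_gn_g|\langle g,u\rangle|/\|g\|$. Maximizing over $u$ gives $|\sigma-N^{20}R|\le5N^4$, and so $|\sigma^2-N^{40}R^2|\le11N^{25}$. The values of $\sigma^2$ in the two cases are thus separated by a known interval of length $N^{28}-22N^{25}>1$.
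\end{proof}

\begin{theorem}\label{th:zd}
Clique reduces in polynomial time to $(1+\eps)$-approximation of Geometric Median with outliers with $1/\eps=N^{O(1)}$ and $z=k$. The same holds with $d=2k+1$ in place of $z=k$. Hence the problem is W[1]-hard in $z$ and in $d$, and neither $\{z\}$ nor $\{d\}$ is tractable unless FPT${}={}$W[1].
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:anchor} to the encoding of Lemma~\ref{l:z} or Lemma~\ref{l:d}. We may assume that $1/\nu\le t\le\nu^2$, since otherwise the answer is known. If $G$ has a $k$-clique, then $\OPT\le q+r\sqrt{36\nu^2-t}+\nu r^2/70$. Otherwise, $\OPT\ge q+r\sqrt{36\nu^2-t+1/\nu}$. The second bound exceeds the first by at least
$$\frac r{12\nu^2}-\frac{\nu r^2}{70}\ge\frac1{260\nu^5},$$
while $\OPT\le1.3\nu$ and $\nu=N^{O(1)}$. Comment~\ref{c:round} completes the proof.
\end{proof}

\subsection{Reduction from Max-Cut: the exponent of a PTAS}
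We use two known results.

The first is the quasi-linear PCP theorem \cite{Dinur}, combined with the linear-size reductions of \cite{PY}. In polynomial time, a 3-CNF formula with $s$ clauses can be turned into an integer $K$ and a multigraph on $N$ vertices, $s\le N\le s\log^{O(1)}s$, with degrees bounded by a constant $\Delta$. The maximum cut is at least $K$ if the formula is satisfiable and at most $K-\Omega(N)$ otherwise.

Write $\|y\|_N=\|y\|/\sqrt N$. Let $B$ be the signed edge--vertex incidence matrix divided by $\sqrt{2\Delta}$, so that $\|B\|\le1$. For a known $t\le1$ and an absolute constant $\gamma\in(0,1]$, the two cases become
\begin{equation}\label{e:cut}
\max_{\chi\in\{\pm1\}^N}\|B\chi\|_N^2\ge t\qquad\text{and}\qquad\max_{\chi\in\{\pm1\}^N}\|B\chi\|_N^2\le t-\gamma.
\end{equation}

The second is Nisan's generator \cite{Nisan}. For $0<\zeta<1/N$, one can construct in time $2^{O(\log N\log(1/\zeta))}$ a multiset $\Omega\subseteq\{\pm1\}^N$ with the following property. Every ordered read-once branching program of width $O(N^3)$ accepts a uniform element of $\Omega$ and a uniform element of $\{\pm1\}^N$ with probabilities that differ by at most $\zeta$. This covers every event determined by $\langle v,x\rangle$, where $v$ is an integer vector with $|v_i|\le N^2$.\medskip

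\noindent\textbf{Idea of the reduction.}
The mean of a small fraction of the cube $\{\pm1\}^N$ obeys an entropy inequality. Its quadratic term bounds the length of the mean. Its quartic term favors means whose coordinates are equal in absolute value, that is, scaled cuts. A slight distortion of the cube then favors large cuts. Only tail probabilities are involved, so the cube can be replaced by the much smaller set $\Omega$.\medskip

Fix a rational $\delta\in(0,1/8]$ and let $N$ be large. Choose $\rho\in[N^{-\delta},2N^{-\delta}]$ so that $(1+\rho)N/2$ is an integer. Put
$$H(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)},\qquad J=NH(\rho).$$
Take $\Omega$ for $\zeta=e^{-J}N^{-5}$, and let $n=|\Omega|$ and $m=\lceil ne^{-J}/(3N)\rceil$. By repeating all elements of $\Omega$ equally often, we ensure that $m\ge N$. We still have $n=2^{O(\rho^2N\log N)}$. Below, all $o(\cdot)$ terms are uniform over the subsets $S$.

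\begin{Property}\label{p:cube}
\textup{(a)} For every $\chi\in\{\pm1\}^N$, at least $m$ elements $x\in\Omega$ satisfy $\langle\chi,x\rangle=\rho N$.

\noindent\textup{(b)} Let $S\subseteq\Omega$ have $m$ elements and mean $\rho y$, and let $\xi=\min_{\chi\in\{\pm1\}^N}\|y-\chi\|_N$. Then
$$\|y\|_N^2\le1-\rho^2\xi^2/7+o(\rho^2).$$

\noindent\textup{(c)} For every such $S$ and every unit vector $u$, we have $\frac1m\sum_{x\in S}\langle u,x\rangle^2\le3\rho^2N$.
\end{Property}

\begin{proof}
(a) By the standard lower bound for binomial coefficients, the event has probability at least $e^{-J}/(N+1)$ on the cube. On $\Omega$ its probability is at least $e^{-J}/(N+1)-\zeta\ge e^{-J}/(3N)$.

(b) Put $\Lambda(\theta)=\sum_i\ln\cosh\theta_i$ and $J'=J+5\ln N+1$. We claim that, for each $\theta\in[-N,N]^N$,
\begin{equation}\label{e:tail}
\langle\theta,x\rangle\le\Lambda(\theta)+J'\quad\text{for all but at most $m/N^3$ elements }x\in\Omega.
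\end{equation}
Round the coordinates of $\theta$ to the nearest multiples of $1/N$. This changes each of $\langle\theta,x\rangle$ and $\Lambda(\theta)$ by at most $1/2$. On the cube, $e^{\langle\theta,x\rangle}$ has expectation $e^{\Lambda(\theta)}$. By Markov's inequality, $\langle\theta,x\rangle>\Lambda(\theta)+J+5\ln N$ holds there with probability at most $\zeta$. For the rounded $\theta$, it therefore holds for at most $2\zeta n\le m/N^3$ elements of $\Omega$. This proves \eqref{e:tail}.

Let $\mu=\rho y$, $\mu'=(1-1/N)\mu$, and $\theta_i=\operatorname{artanh}\mu_i'\in[-N,N]$. Then
$$\theta_i\mu_i-\ln\cosh\theta_i\ge\theta_i\mu_i'-\ln\cosh\theta_i=H(\mu_i')\ge\frac{\mu_i^2}2+\frac{\mu_i^4}{12}-\frac3N.$$
Since always $\langle\theta,x\rangle\le N^2$, averaging \eqref{e:tail} over $S$ gives $\langle\theta,\mu\rangle\le\Lambda(\theta)+J'+1$. Hence
$$\sum_i\Big(\frac{\mu_i^2}2+\frac{\mu_i^4}{12}\Big)\le J'+4=N\Big(\frac{\rho^2}2+\frac{\rho^4}{12}+o(\rho^4)\Big),$$
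where we used $\rho^4N\ge\sqrt N$. Divide by $N\rho^2/2$ and apply the inequality
$$y_i^4=2y_i^2-1+(y_i^2-1)^2\ge2y_i^2-1+(|y_i|-1)^2.$$
We obtain $(1+\rho^2/3)\|y\|_N^2+\rho^2\xi^2/6\le1+\rho^2/3+o(\rho^2)$, which implies (b).

(c) Apply \eqref{e:tail} to $\theta=\pm\sqrt J\,u$, for which $\Lambda(\theta)\le J/2$. All but $2m/N^3$ elements of $S$ satisfy $|\langle u,x\rangle|\le2\sqrt J$, and the others satisfy $\langle u,x\rangle^2\le N$. So the average is at most $4J+1\le3\rho^2N$.
\end{proof}

Put $b=\gamma/56$ and $\alpha^2=b\gamma/2000$. Define the linear map $Ax=\alpha N^{-1/2}(x,\ \rho\sqrt b\,Bx)$, for which $\|A\|^2\le2\alpha^2/N$. The instance consists of the unit vectors
$$a_x=\big(Ax,\ \sqrt{1-\|Ax\|^2}\;\mathbf e_x\big),\qquad x\in\Omega.$$
As in \cite{Shen}, every element of the multiset gets a coordinate $\mathbf e_x$ of its own.

\begin{lemma}\label{l:cut}
For some $\eps=\Theta(\rho^4)$, a $(1+\eps)$-approximate solution of this instance distinguishes the two cases in \eqref{e:cut}.
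\end{lemma}

\begin{proof}
Let $S$, $y$, and $\xi$ be as in Property~\ref{p:cube}. The Gram matrix of the vectors $a_x$, $x\in S$, is that of the vectors $Ax$ plus a diagonal matrix with entries in $[0,1]$. By part (c), $\lambda\le6\alpha^2\rho^2+1/m\le7\alpha^2\rho^2$. So Lemma~\ref{l:cost} applies, with $5w\le245\alpha^4\rho^4$. Also,
$$\|\bar a\|^2=\alpha^2\rho^2\Psi+o(\rho^4),\qquad\text{where }\Psi=\|y\|_N^2+b\rho^2\|By\|_N^2.$$

In the first case, take $\chi$ with $\|B\chi\|_N^2\ge t$ and choose $S$ by part (a). Then $\langle y,\chi\rangle=N$. So $\|y\|_N\ge1$ and, by part (b), $\|y-\chi\|_N^2=\|y\|_N^2-1=o(1)$. Hence $\Psi\ge1+b\rho^2(t-o(1))$.

In the second case, every $S$ satisfies $\|By\|_N^2\le(\sqrt{t-\gamma}+\xi)^2\le t-\gamma+2\xi+\xi^2$. We have $b-1/7\le-1/8$ and $2b\xi-\xi^2/8\le8b^2=b\gamma/7$. So part (b) gives
$$\Psi\le1+\rho^2\big(b(t-\gamma)+2b\xi-\xi^2/8+o(1)\big)\le1+b\rho^2\big(t-6\gamma/7+o(1)\big).$$

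Put $\tau=\alpha^2\rho^2(1+b\rho^2(t-\gamma/7))$. For large $N$, some $S$ has $\|\bar a\|^2\ge\tau$ in the first case, so $\OPT/m\le\sqrt{1-\tau}$. In the second case, every $S$ has $\|\bar a\|^2\le\tau-\alpha^2b\gamma\rho^4/2$, so
$$\frac\OPT m\ge\sqrt{1-\tau}+\frac{\alpha^2b\gamma\rho^4}4-245\alpha^4\rho^4\ge\sqrt{1-\tau}+\frac{\alpha^2b\gamma\rho^4}8.$$
Comment~\ref{c:round} completes the proof.
\end{proof}

\begin{theorem}\label{th:exp}
Assume Almost ETH, and let $C$ be any positive integer. Then no algorithm finds $(1+\eps)$-approximate solutions of Geometric Median with outliers in time

\noindent\textup{(a)} $2^{O(\eps^{-C})}\Len^{O(\eps^{-\kappa})}$, for any constant $\kappa\in(0,1/2)$;

\noindent\textup{(b)} $2^{O(z^C)}(\Len/\eps)^{O(z^\kappa)}$ or $2^{O(d^C)}(\Len/\eps)^{O(d^\kappa)}$, for any constant $\kappa\in(0,1)$.
\end{theorem}

\begin{proof}
(a) Take $\delta=1/(8C)$. The instance of Lemma~\ref{l:cut} has $1/\eps=\Theta(N^{4\delta})$ and is built in time $2^{O(N^{1-2\delta}\log N)}$. The algorithm would decide the formula in time
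$$\exp O\big(N^{1/2}+N^{1-2\delta(1-2\kappa)}\log N\big).$$
Since $N\le s\log^{O(1)}s$, this contradicts Almost ETH.

(b) Use the standard reduction from 3-SAT to Clique. Split the $s$ clauses evenly into $k=\lceil s^{1/(2C)}\rceil$ groups, take the satisfying assignments of each group as vertices, and join consistent assignments of different groups. The graph has $2^{O(s/k)}$ vertices. By Theorem~\ref{th:zd}, the formula would be decided in time $\exp O(\sqrt s+s/k^{1-\kappa})$, again a contradiction.
\end{proof}

\subsection{Cost of the geometric median}\label{s:cost}
Comparing the median with the mean is the approach of \cite{Shen}. We estimate the cost directly and need only a rough bound on the position of the median.

\begin{proof}[Proof of Lemma~\ref{l:cost}]
Let $\E$ denote the average over $i$. We have $\|\bar a\|^4=(\E\langle a_i,\bar a\rangle)^2\le\lambda\|\bar a\|^2$. So $\|\bar a\|^2\le\lambda$ and $w\le\lambda\|\bar a\|^2\le\lambda^2$.

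Put $W=1-\|\bar a\|^2\ge0.99$, $b_i=(a_i-\bar a)/\sqrt W$, and $F(c)=\E\|b_i-c\|$. Then $\med(Y)/m=\sqrt W\min F$. We have $\|b_i\|^2=1+\xi_i$ with $\xi_i=2(\|\bar a\|^2-\langle a_i,\bar a\rangle)/W$, and
$$\E b_i=0,\qquad\E\xi_i=0,\qquad\E\xi_i^2=\frac{4w}{W^2},\qquad\E\langle b_i,c\rangle^2\le\frac{\lambda\|c\|^2}W\le\frac{\|c\|^2}{16}.$$
By concavity of the square root, $F(0)\le1$. This is the upper bound.

For the lower bound, put $t_i=\|b_i-c\|^2-1=\xi_i-2\langle b_i,c\rangle+\|c\|^2$. Then $\E t_i=\|c\|^2$ and
$$\E t_i^2=\|c\|^4+\E(\xi_i-2\langle b_i,c\rangle)^2\le\|c\|^4+\frac{8w}{W^2}+\frac{\|c\|^2}2.$$
For all $t\ge-1$, we have $1+t/2-\sqrt{1+t}=(\sqrt{1+t}-1)^2/2\le t^2/2$. Therefore, if $\|c\|\le1/2$,
$$F(c)\ge1+\frac{\E t_i}2-\frac{\E t_i^2}2\ge1-\frac{4w}{W^2}+\frac{\|c\|^2}8.$$
Since $w\le10^{-4}$, this exceeds $1\ge F(0)$ on the sphere $\|c\|=1/2$. By convexity, the minimum of $F$ is attained inside this sphere, and so it is at least $1-4w/W^2$. Finally, $4W^{-3/2}<5$.
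\end{proof}

\section{Tractable cases of the Euclidean problem}\label{s:alg}
Assume that $m\ge2$ and $z\ge1$, since otherwise the problem is trivial or has no outliers. By the ellipsoid method \cite{GLS}, a sum of distances to given points can be minimized over $\R^d$, or over a hyperplane with one coordinate fixed, in time polynomial in the length of the data and the number of required digits.

Each algorithm below lists candidate centers, assigns to each candidate its $m$ nearest input points, and returns the cheapest solution. Costs are compared up to a factor $1+\eps$, which is compensated by starting with $\eps/3$.

Fix an optimal solution $(S,c)$. Put $O=X\setminus S$ and $h_x=\|x-c\|$, so that $h_x\ge h_y$ for $x\in O$ and $y\in S$. Let $p\in S$ be an input point nearest to $c$. Then $h_p\le\OPT/m$ and
\begin{equation}\label{e:two}
\cost(S,p)\le\sum_{y\in S\setminus\{p\}}(h_y+h_p)\le(2-2/m)\,\OPT.
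\end{equation}
By trying all input points as centers, we can thus compute a rational $U$ with $\OPT/m\le U\le2\,\OPT/m$. Call a point \emph{good} if it is within $\eps U/2$ of $c$. A good center gives a $(1+\eps)$-approximate solution.

\subsection{Four simple pairs}
The arguments here are routine. The case $\{z,1/\eps\}$ is also covered by \cite{AISX}, and the case $\{m,d\}$ uses the nearest-neighbor packing idea of Eppstein and Erickson \cite{EE}.

\begin{lemma}\label{l:easy}
The sets $\{m,z\}$, $\{d,1/\eps\}$, $\{m,d\}$, and $\{z,1/\eps\}$ are tractable.
\end{lemma}

\begin{proof}
For $\{m,z\}$, try all $m$-element subsets of the $m+z$ points.

For $\{d,1/\eps\}$, list a grid of step $\eps U/d$ in each cube $x+[-U,U]^d$, $x\in X$. The grid around $p$ contains a good point.

For $\{m,d\}$, note that a cube of diameter $U/2$ contains fewer than $m$ input points. Otherwise there would be a solution of cost at most $(m-1)U/2<\OPT$. So every ball of radius $mU$ contains at most $m(4m\sqrt d+1)^d$ input points. The set $S$ lies in such a ball around $p$. It suffices to try all $m$-element subsets of these balls around the input points.

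For $\{z,1/\eps\}$, try all subsets if $m<4z/\eps$. Otherwise, compute a point $c_0$ minimizing $\cost(X,\cdot)$ up to an additive error $\eps mU/8\le\eps\,\OPT/4$. Subtracting the distances to $O$ gives
$$\cost(S,c_0)\le(1+\eps/4)\,\OPT+z\|c_0-c\|.$$
Also, $m\|c_0-c\|\le\cost(S,c_0)+\OPT$ and $z/m\le\eps/4$. Hence $\cost(S,c_0)\le\frac{1+\eps/2}{1-\eps/4}\OPT\le(1+\eps)\,\OPT$.
\end{proof}

\subsection{Few outliers in low dimension}
\noindent\textbf{Idea of the algorithm.}
Guess the outlier $x_0$ nearest to $c$. If all outliers not yet found are within distance $r$ of $x_0$, we can locate $c$ with an error proportional to $r$. Refining this location by a factor $O(dz)$ exposes one more outlier. So a search tree of depth less than $z$ suffices. The cost function can be almost flat in one direction, and we handle this by guessing one coordinate of $c$.\medskip

In the analysis, assume that $p$ is not good, so all $h_x$ are positive. Put
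$$u_x=\frac{x-c}{h_x},\qquad T=\sum_{y\in S}\frac1{h_y},\qquad R=h_{x_0}.$$
Optimality of $c$ gives $\sum_{y\in S}u_y=0$. We also have $TR\ge m\ge1$ and $T\ge m^2/\OPT\ge m/U$.

\begin{lemma}\label{l:sep}
Let $x\in O$ and $\|c'-c\|<\|x-x_0\|/(12TR)$. Then $x$ is strictly farther from $c'$ than every point of $S$.
\end{lemma}

\begin{proof}
Fix $y\in S$ and exchange it for $x$. For every input point $a$ and every vector $v$,
$$\|a-c-v\|\le\frac{\|a-c-v\|^2+h_a^2}{2h_a}=h_a-\langle u_a,v\rangle+\frac{\|v\|^2}{2h_a}.$$
Sum this over the new set. The exchange cannot improve the optimum, and $1/h_x\le1/h_y$. So
$$0\le h_x-h_y-\langle u_x-u_y,v\rangle+T\|v\|^2/2.$$
Taking $v=(u_x-u_y)/T$ gives $\|u_x-u_y\|^2\le2T(h_x-h_y)$. Since $h_y\le R$, it follows that
$$\|x-y\|^2=(h_x-h_y)^2+h_xh_y\|u_x-u_y\|^2\le(1+2Th_y)(h_x^2-h_y^2)\le3TR\,(h_x^2-h_y^2).$$
The same holds for $x_0$, and $h_{x_0}\le h_x$. Hence
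$$3TR\,(h_x^2-h_y^2)\ge\max\{\|x-y\|,\|x_0-y\|\}^2\ge\|x-y\|\,\|x-x_0\|/2.$$
Consequently,
\[
\|x-c'\|^2-\|y-c'\|^2=h_x^2-h_y^2-2\langle x-y,c'-c\rangle\ge\|x-y\|\Big(\frac{\|x-x_0\|}{6TR}-2\|c'-c\|\Big)>0.\qedhere
\]
\end{proof}

\begin{Property}\label{p:grow}
There is a coordinate $i$ such that $\cost(S,c+v)\ge\OPT+T\|v\|^2/(3d)$ whenever $v(i)=0$ and $\|v\|\le h_p/2$.
\end{Property}

\begin{proof}
For $y\in S$, the numbers $\|y-c-v\|$ and $h_y-\langle u_y,v\rangle$ lie in $[h_y/2,\,3h_y/2]$. Their squares differ by $\|v\|^2-\langle u_y,v\rangle^2$. So the first exceeds the second by at least $(\|v\|^2-\langle u_y,v\rangle^2)/(3h_y)$. Summing over $S$ gives
$$\cost(S,c+v)-\OPT\ge\frac{T\|v\|^2-v^\top Mv}3,\qquad\text{where }M=\sum_{y\in S}\frac{u_yu_y^\top}{h_y}.$$
The matrix $M$ is positive semidefinite and has trace $T$. Choose $i$ with $M_{ii}\ge T/d$. Deleting row and column $i$ leaves a matrix of trace at most $T-T/d$. So $v^\top Mv\le(T-T/d)\|v\|^2$ when $v(i)=0$.
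\end{proof}

Put $\omega=\eps^2U/(300d)$. Given $x_0$, a coordinate $i$, a number $\theta$, and a set $K\subseteq X$ with $|K|\le z$, define a point $c_K$ as follows. Remove from $X$ the set $K$ and then the $z-|K|$ remaining points nearest to $x_0$. Let $S_K$ be the set of $m$ points left. The point $c_K$ lies on the hyperplane where the $i$-th coordinate equals $\theta$, and it minimizes $\cost(S_K,\cdot)$ on this hyperplane up to an additive error $m\omega$.

\begin{lemma}\label{l:loc}
Let $i$ be as in Property~\ref{p:grow}, let $|\theta-c(i)|\le\omega$, and let $x_0\in K\subseteq O$. Put $r=\max_{x\in O\setminus K}\|x-x_0\|$, with $r=0$ if $K=O$. If neither $p$ nor $c_K$ is good, then
$$D:=\min\{\|p-c\|,\|c_K-c\|\}\le\frac{96\,dzr}{TR}.$$
\end{lemma}

\begin{proof}
Obtain $\hat c$ from $c_K$ by setting its $i$-th coordinate to $c(i)$. The function $\cost(S_K,\cdot)$ is $m$-Lipschitz, so $\cost(S_K,\hat c)\le\cost(S_K,c)+3m\omega$. Since $D>\eps U/2$, we have $\|\hat c-c\|\ge D-\omega\ge D/2$. Let $c+v$ be the point of the segment $[c,\hat c]$ with $\|v\|=D/2$. Then $v(i)=0$, $\|v\|\le h_p/2$, and, by convexity,
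\begin{equation}\label{e:conv}
\cost(S_K,c+v)\le\cost(S_K,c)+3m\omega.
\end{equation}

The set $O\setminus K$ consists of $z-|K|$ points within $r$ of $x_0$. So the $z-|K|$ points removed after $K$ in the definition of $S_K$ are also within $r$ of $x_0$. Pair these two sets by any bijection $x\mapsto x'$. Then $\|x-x'\|\le2r$ and, for all $a\in\R^d$,
$$\cost(S_K,a)-\cost(S,a)=\sum_{x\in O\setminus K}\big(\|x-a\|-\|x'-a\|\big).$$
The segment $[c,c+v]$ contains no input point, and $\|x-a\|\ge R/2$ for all $a$ on it and $x\in O$. There the gradient of each term has norm
$$\Big\|\frac{a-x}{\|a-x\|}-\frac{a-x'}{\|a-x'\|}\Big\|\le\frac{2\|x-x'\|}{\|a-x\|}\le\frac{8r}R.$$
Together with \eqref{e:conv} and Property~\ref{p:grow}, this yields
$$\frac{T\|v\|^2}{3d}\le\frac{8zr}R\|v\|+3m\omega.$$
Since $T\ge m/U$ and $\|v\|>\eps U/4$, the term $3m\omega=m\eps^2U/(100d)$ is at most half of the left side. Hence $\|v\|\le48\,dzr/(TR)$.
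\end{proof}

\begin{theorem}\label{th:alg}
For $z\ge1$, a $(1+\eps)$-approximate solution of Geometric Median with outliers can be found deterministically in time $(2dz)^{O(dz)}(\Len/\eps)^{O(1)}$.
\end{theorem}

\begin{proof}
Try all $p,x_0\in X$, all coordinates $i$, and all $\theta\in p(i)+\omega\mathbb Z$ with $|\theta-p(i)|\le U$. For each of these $O(n^2d^2/\eps^2)$ choices, grow a search tree from the root $K=\{x_0\}$. At a node $K$, do the following.
\begin{enumerate}
\item Record $p$ and $c_K$ as candidates. If $|K|=z$, stop.
\item For each $q\in\{p,c_K\}$ and each $D_j=2^{-j}U$ with $0\le j\le\log_2(2/\eps)$, list the grid of step $D_j/(1200d^2z)$ in the cube $q+[-D_j,D_j]^d$.
\item For each listed point $c'$, take the $z$ input points farthest from $c'$, breaking ties arbitrarily. For each such point $x\notin K$, create the child $K\cup\{x\}$.
\end{enumerate}

Consider the tree with the correct $p$, $x_0$, and $i$ and with $|\theta-c(i)|\le\omega$. Let $K$ be a deepest node with $K\subseteq O$, and suppose that neither $p$ nor $c_K$ is good. In Lemma~\ref{l:loc} we then have $\eps U/2<D\le U$. In particular, $r>0$ and $K\ne O$.

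Choose $q\in\{p,c_K\}$ with $\|q-c\|=D$, and choose $j$ with $D\le D_j<2D$. The corresponding grid contains a point $c'$ with
$$\|c'-c\|\le\frac D{1200dz}\le\frac{0.08\,r}{TR}<\frac r{12TR}.$$
Take $x\in O\setminus K$ with $\|x-x_0\|=r$. By Lemma~\ref{l:sep}, it is among the $z$ points farthest from $c'$. So $K\cup\{x\}\subseteq O$ is a child of $K$, a contradiction. Thus a good center is recorded.

Each tree has depth less than $z$, and each node has $(2dz)^{O(d)}\ln(4/\eps)$ children. Since $\ln^z(4/\eps)\le z!\cdot4/\eps$, the running time is as claimed.
\end{proof}

Every superset of a tractable set is tractable. So Theorems~\ref{th:m}, \ref{th:zd}, and~\ref{th:alg} and Lemma~\ref{l:easy} settle all sixteen sets of parameters.

\begin{theorem}\label{th:dich}
Let $\Pi\subseteq\{m,z,d,1/\eps\}$. If $|\Pi|\ge2$ and $\Pi\ne\{m,1/\eps\}$, then $\Pi$ is tractable for Geometric Median with outliers. Otherwise, $\Pi$ is not tractable unless FPT${}={}$W[1].
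\end{theorem}

\section{The problem with $\ell_\infty$ distances}
Inequality \eqref{e:two} holds in every norm, so the best input point is a $2$-approximate center. To show that this factor is optimal for $\ell_\infty$, we embed a graph with distances $1$ and $2$, as in \cite{Shen}. We then count a whole matching instead of one edge. Cohen-Addad, Karthik, and Lee \cite{CKL} use an argument of this kind for $k$-median in $\ell_\infty$.

Fix $\delta\in(0,1)$. Given a graph $G=(V,E)$ and an integer $m$, consider distinguishing the case where $G$ has an independent set of size $m$ from the case where all its independent sets have size less than $\delta m/2$. This problem is NP-hard \cite{Zuck} and W[1]-hard in $m$ \cite{Lin}.

Map each $v\in V$ to the point $x_v\in\R^V$ with $x_v(v)=2$, $x_v(u)=0$ for the neighbors $u$ of $v$, and $x_v(u)=1$ otherwise.

Suppose that $S$ is an independent set of size $m$. Let $c(u)=3/2$ for $u\in S$ and $c(u)=1/2$ otherwise. Then $\|x_v-c\|_\infty=1/2$ for all $v\in S$, so the optimum is at most $m/2$.

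In the other case, take any $m$-element set $S$ and a maximal matching in the subgraph it induces. The unmatched vertices are independent, so the matching has more than $(1-\delta/2)m/2$ edges. For any center, the two ends of an edge $uv$ together contribute at least $\|x_u-x_v\|_\infty=2$. So the optimum exceeds $(2-\delta)m/2$. This proves the last theorem.

\begin{theorem}\label{th:inf}
For every fixed $\delta\in(0,1)$, approximating $\ell_\infty$-Median with outliers within the factor $2-\delta$ is NP-hard and is W[1]-hard in $m$, even for points with coordinates in $\{0,1,2\}$. The factor $2$ is achievable in polynomial time.
\end{theorem}

\end{document}
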